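# Tilt Stability for Nonlinear and Disjunctive Programs under a Critical Subregularity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize tilt-stable local minimizers, and compute the exact bound of tilt stability, for programs in Banach spaces whose feasible set is a finite union of sets given by equalities and inequalities. The objective is $C^1$ and the constraints are $C^{1,1}$. For nonlinear programs we assume only that one system of equations is metrically subregular. This condition is strictly weaker than the relaxed constant rank constraint qualification used by Chieu, Trang and Yen [arXiv:2508.06927], and it can hold when the Guignard constraint qualification fails. For complementarity, switching and cardinality constraints, under the same condition on each branch, tilt stability is equivalent to convexity of the critical cone together with one second-order inequality. General disjunctive constraints are also treated. Finally, we determine the weakest constraint qualification inherited by subsystems under which the characterization holds in finite dimensions.

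**Keywords** Tilt stability · Pointbased second-order characterization · Nonlinear program · Disjunctive program · Metric subregularity

**Mathematics Subject Classification** 49J53 · 90C31 · 90C33 · 90C46

## 1 Introduction

A local minimizer is tilt-stable if small linear perturbations of the objective produce a locally unique minimizer that depends on the perturbation in a Lipschitz way. The notion is due to Poliquin and Rockafellar [20], who characterized it for continuously prox-regular functions through the limiting second-order subdifferential. Its connection with uniform quadratic growth is studied in [4,7,17].

For nonlinear programs (NLPs) with $C^2$ data, Mordukhovich and Nghia [17] obtained a neighborhood characterization under the Mangasarian–Fromovitz and constant rank constraint qualifications (MFCQ and CRCQ). Chieu, Hien and Nghia [5] obtained one under the metric subregularity constraint qualification (MSCQ).

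Pointbased characterizations were given by Mordukhovich and Rockafellar [18] under linear independence (LICQ), and by Gfrerer and Mordukhovich [10] under CRCQ, nondegeneracy in critical directions, or 2-regularity. Conic and composite problems are treated in [2,11,19]. The result closest to ours is that of Chieu, Trang and Yen [6, Theorem 4.1]. Under the relaxed constant rank constraint qualification (RCRCQ) of [16], they proved that a stationary point of a $C^2$ program in $\mathbb R^n$ is tilt-stable exactly when one Hessian of the Lagrangian is positive definite on one subspace. They also computed the exact bound.

RCRCQ imposes a rank condition for every subset of the active inequalities. Moreover, the proof in [6] needs second derivatives, compactness and prox-regularity. Prox-regularity generally fails for disjunctive constraints such as complementarity constraints. For these, second-order optimality conditions [3,9] and criteria for strong stability of C-stationary points [12] are known, but we know of no characterization of tilt stability in terms of the data. We therefore ask how much of RCRCQ is needed, and what the characterization becomes for disjunctive constraints and less smooth data.

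We answer both questions. For NLPs it suffices that the equalities, together with the inequalities admitting a positive multiplier, form a metrically subregular system of equations. No constraint qualification is needed. Constant rank of this family, which is a stronger requirement, was used by Minchenko and Leschov [15] to derive necessary optimality conditions. For disjunctive programs an additional first-order condition appears: the critical cone must be convex. The characterizations hold in every Banach space and do not require second derivatives.

Our approach uses no generalized differentiation. We show that the objective grows linearly away from an explicit subset of the feasible set, and we study the problem on that subset. The idea of such a reduction comes from the theory of identifiable sets of Drusvyatskiy and Lewis [8] and Lewis and Tian [13]. Lewis and Zhang [14] used a reduction to a manifold to study tilt stability of partly smooth functions. Our subset need not be a manifold, and strict complementarity is not assumed.

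Section 2 introduces the setting and the subregularity condition. Section 3 studies the subset just mentioned. Section 4 contains the main result (Theorem 4.1), its converse concerning the constraint qualification (Theorem 4.2), and examples. Section 5 closes with open questions.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, $\mathbb B_r(x)$ is a closed ball, and $d(x;\Omega)$ is the distance from $x$ to $\Omega$. The sign of a vector is taken componentwise. A *box* in $\mathbb R^\ell$ is a product of $\ell$ factors, each equal to $\{0\}$, $\mathbb R_-$, $\mathbb R_+$ or $\mathbb R$. We consider the program
$$
\text{minimize }\varphi(x)\quad\text{subject to}\quad x\in\Gamma:=\{x\in X\mid q(x)\in\Theta\},\qquad \Theta=\Theta^1\cup\dots\cup\Theta^m, \tag{2.1}
$$
where the $\Theta^\nu$ are boxes. The sets $\Gamma^\nu:=q^{-1}(\Theta^\nu)$ are the *branches*. The functions $\varphi:X\to\mathbb R$ and $q:X\to\mathbb R^\ell$ are continuous. Near the reference point $\bar x\in\Gamma$, we assume that $\varphi$ is $C^1$ and that $q$ is $C^{1,1}$, that is, has a Lipschitz derivative.

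An NLP with equalities indexed by $E$ and inequalities indexed by $I$ is the case $m=1$, $\Theta=\{0\}^E\times\mathbb R_-^I$. A constraint $G(x)\in D$, with $D$ any finite union of polyhedra, takes the form (2.1) after composing $G$ with the affine functions defining the polyhedra.

Whether $y$ belongs to $\Theta$ depends only on $\operatorname{sgn}y$. A component with $q_i(\bar x)\ne0$ has constant sign near $\bar x$, so it can be deleted along with the branches excluding that sign. **We therefore assume $q(\bar x)=0$.**

**Definition 2.1** ([17,20]). The point $\bar x$ is a *tilt-stable local minimizer* of (2.1) with modulus $\kappa>0$ if, for some $\gamma>0$, the mapping
$$
M_\gamma(v):=\operatorname{argmin}\{\varphi(x)-\langle v,x\rangle\mid x\in\Gamma\cap\mathbb B_\gamma(\bar x)\}
$$
is single-valued and $\kappa$-Lipschitz near $0\in X^*$, with $M_\gamma(0)=\bar x$. The infimum of the moduli is the *exact bound* $\operatorname{tilt}(\varphi,q,\bar x)$.

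Put $a_i:=\nabla q_i(\bar x)$, $A:=\nabla q(\bar x)$ and $\mathcal L(x,\lambda):=\varphi(x)+\langle\lambda,q(x)\rangle$. For $J\subset\{1,\dots,\ell\}$ let
$$
Z_J:=\{x\mid q_i(x)=0,\ i\in J\},\qquad L_J:=\{w\mid\langle a_i,w\rangle=0,\ i\in J\}.
$$
A *basis of $J$* is a set $B\subset J$ such that $\{a_i\}_{i\in B}$ is a basis of $\operatorname{span}\{a_i\}_{i\in J}$.

The linearized cones are $T^\nu:=A^{-1}(\Theta^\nu)$ and $T:=A^{-1}(\Theta)$. We call $\bar x$ *stationary* if $\langle\nabla\varphi(\bar x),w\rangle\ge0$ for all $w\in T$. For NLPs this means that Lagrange multipliers exist. The *critical cones* and their index sets are
$$
K^\nu:=T^\nu\cap\ker\nabla\varphi(\bar x),\qquad K:=\bigcup_\nu K^\nu,
$$
$$
J^\nu:=\{i\mid a_i\text{ vanishes on }K^\nu\},\qquad \bar J:=\bigcap_\nu J^\nu .
$$
We also put
$$
F:=\Gamma\cap Z_{\bar J},\qquad L:=L_{\bar J},\qquad
\Lambda:=\{\lambda\mid\nabla_x\mathcal L(\bar x,\lambda)=0,\ \lambda_i=0\text{ for }i\notin\bar J\},
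$$
and call $F$ the *critical set*. Note that $\mathcal L(\cdot,\lambda)=\varphi$ on $Z_{\bar J}$ for every $\lambda\in\Lambda$.

**Definition 2.2.** An index set $J$ is *subregular* if there is $c>0$ such that $d(x;Z_J)\le c\sum_{i\in J}|q_i(x)|$ for all $x$ near $\bar x$. The *critical subregularity condition* (CSC) holds at $\bar x$ if $J^1,\dots,J^m$ are subregular.

The next property is a local variant of weak convexity of sets; compare Vial [22].

**Definition 2.3.** The set $F$ is *weakly convex* at $\bar x$ if there is $b>0$ such that, for all $x,y\in F$ near $\bar x$ and all $t\in[0,1]$, some $z_t\in F$ satisfies
$$
\|z_t-x_t\|\le b\,t(1-t)\|x-y\|^2,\qquad\text{where } x_t:=(1-t)x+ty. \tag{2.2}
$$

We use two elementary estimates. If $\chi$ is $C^1$ and $\nabla\chi(\bar x)=0$, then
$$
\chi(x)-\chi(y)=o(\|x-y\|)\quad\text{as }x,y\to\bar x. \tag{2.3}
$$
If $\chi$ is $C^{1,1}$, then for some $C$ and all $x,y$ near $\bar x$,
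$$
|\chi(x_t)-(1-t)\chi(x)-t\chi(y)|\le C\,t(1-t)\|x-y\|^2. \tag{2.4}
$$
We also use the fact that a convex set covered by finitely many hyperplanes lies in one of them.

If $\{a_i\}_{i\in B}$ is linearly independent, the implicit function theorem gives a $C^{1,1}$ *parametrization*
$$
\psi(u)=\bar x+u+h(u),\qquad h(0)=0,\quad\nabla h(0)=0, \tag{2.5}
$$
with $h$ taking values in a complement of $L_B$. It maps a neighborhood of $0$ in $L_B$ homeomorphically onto a neighborhood of $\bar x$ in $Z_B$.

A set $\Omega$ has an *MFCQ description* if it coincides near $\bar x$ with
$$
\{x\mid q_i(x)=0\ (i\in B),\ \ s_iq_i(x)\le0\ (i\in P)\}, \tag{2.6}
$$
where $s_i=\pm1$, the family $\{a_i\}_{i\in B}$ is linearly independent, and some $e\in L_B$ satisfies $s_i\langle a_i,e\rangle<0$ for all $i\in P$.

**Theorem 2.1** (Robinson [21]; see [4, Theorem 2.87]). *If $\Omega$ has the MFCQ description (2.6), then there is $c>0$ such that, for $x$ near $\bar x$,*
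$$
d(x;\Omega)\le c\Big(\sum_{i\in B}|q_i(x)|+\sum_{i\in P}\max\{s_iq_i(x),0\}\Big).
$$

The following lemma makes subregularity easy to check. Rank conditions imposed only along a manifold, as in (c), also appear in [1].

**Lemma 2.1.** *For any basis $B$ of $J$ the following are equivalent:*

*(a) $J$ is subregular;*

*(b) $Z_J=Z_B$ near $\bar x$;*

*(c) $\operatorname{rank}\{\nabla q_i(x)\}_{i\in J}$ is constant for $x\in Z_B$ near $\bar x$.*

*Proof.* Assume (a). For $j\in J$ write $a_j=\sum_{i\in B}\alpha_{ji}a_i$ and put $r_j:=q_j-\sum_{i\in B}\alpha_{ji}q_i$. This function vanishes on $Z_J$ and has zero derivative at $\bar x$. By (2.3), $r_j(x)=o(d(x;Z_J))$. Since $q_j=r_j$ on $Z_B$, (a) gives $d(x;Z_J)\le\frac12d(x;Z_J)$ for $x\in Z_B$ near $\bar x$. This proves (b). Theorem 2.1 shows that (b) implies (a).

Both (b) and (c) say that every $q_j\circ\psi$, $j\in J$, has zero derivative near $0$. Hence they are equivalent. ∎

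RCRCQ requires constant rank of $\{\nabla q_i(x)\}_{i\in J}$ on a full neighborhood of $\bar x$ for every $J\supset E$. It therefore makes all these sets subregular, and in particular implies CSC.

## 3 The Critical Set under CSC

In this section we show that $\varphi$ grows linearly away from $F$, and we describe $F$ when $K$ is convex. For a fixed $\nu$ write
$$
\Theta^\nu=\{y\mid y_i=0\ (i\in E^\nu),\ \ s_iy_i\le0\ (i\in I^\nu)\},\qquad s_i=\pm1,
$$
with $E^\nu\cap I^\nu=\emptyset$. Clearly $E^\nu\subset J^\nu$. A *branch multiplier* is a vector $\lambda$ supported in $E^\nu\cup I^\nu$ such that $\nabla_x\mathcal L(\bar x,\lambda)=0$ and $s_i\lambda_i\ge0$ for $i\in I^\nu$.

The first lemma is a form of strict complementarity in linear programming; compare [10, Proposition 4.3].

**Lemma 3.1.** *Let $\bar x$ be stationary and fix $\nu$.*

*(i) There is $e^\nu\in K^\nu$ with $\langle a_i,e^\nu\rangle\ne0$ for all $i\notin J^\nu$.*

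*(ii) Every branch multiplier is supported in $J^\nu$. There is one, $\lambda^\nu$, with $s_i\lambda^\nu_i>0$ for all $i\in I^\nu\cap J^\nu$.*

*(iii) $K^\nu$ is a neighborhood of $e^\nu$ in $L_{J^\nu}$, and $J^\nu$ has a basis contained in $Q:=E^\nu\cup(I^\nu\cap J^\nu)$.*

*Proof.* The convex set $K^\nu$ lies in none of the hyperplanes $\ker a_i$, $i\notin J^\nu$. This gives (i).

By the Farkas lemma a branch multiplier $\lambda$ exists. For any such $\lambda$, the sum $\sum_{i\in I^\nu}\lambda_i\langle a_i,e^\nu\rangle$ is zero and has nonpositive terms. Hence $\lambda_i=0$ for $i\notin J^\nu$.

Let $i\in I^\nu\cap J^\nu$. The functional $-s_ia_i$ vanishes on $K^\nu=\{w\in T^\nu\mid\langle\nabla\varphi(\bar x),w\rangle\le0\}$. The Farkas lemma gives
$$
\tau\nabla\varphi(\bar x)+s_ia_i+\sum_{j\in E^\nu\cup I^\nu}\mu_ja_j=0,\qquad\tau\ge0,\quad s_j\mu_j\ge0\ (j\in I^\nu).
$$
Adding this to $\nabla_x\mathcal L(\bar x,\lambda)=0$ and dividing by $1+\tau$ produces a branch multiplier with nonzero $i$th component. Averaging over $i$ proves (ii).

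By (ii), $\nabla\varphi(\bar x)$ vanishes on $L_Q$. So all points of $L_Q$ near $e^\nu$ belong to $K^\nu$. Since $K^\nu\subset L_{J^\nu}\subset L_Q$, we get $L_{J^\nu}=L_Q$, and (iii) follows. ∎

**Lemma 3.2.** *Suppose that every $J\supset\bar J$ is subregular. Then for each $x\in Z_{\bar J}$ near $\bar x$ there is $w\in L$ with $\operatorname{sgn}Aw=\operatorname{sgn}q(x)$.*

*Proof.* Otherwise there are points $x_k\to\bar x$ in $Z_{\bar J}$ with a common sign vector $s=\operatorname{sgn}q(x_k)$ that is not of the form $\operatorname{sgn}Aw$. Motzkin's theorem of the alternative gives $\mu$ such that
$$
\sum_i\mu_ia_i=0,\qquad s_i\mu_i\ge0\ \text{ for all }i,\qquad P:=\{i\mid s_i\mu_i>0\}\ne\emptyset .
$$
The set $J:=P\cup\{i\mid s_i=0\}$ contains $\bar J$ and the support of $\mu$. By subregularity there are $x_k'\in Z_J$ and constants $c,c'$ with
$$
0<\|x_k-x_k'\|\le c\sum_{i\in P}|q_i(x_k)|\le c'\langle\mu,q(x_k)\rangle=c'\langle\mu,q(x_k)-q(x_k')\rangle .
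$$
The right-hand side is $o(\|x_k-x_k'\|)$ by (2.3), a contradiction. ∎

We single out two situations in which convexity of $K$ determines the shape of $F$.

**(H1)** There is a box $\Theta^0$ such that $\Theta^\nu=\{y\in\Theta^0\mid y_i=0,\ i\in E^\nu\}$ for every $\nu$.

**(H2)** Every $J\supset\bar J$ is subregular.

Condition (H1) concerns only the format of the problem. It holds for NLPs. It also holds when one adds, on separate components of $q$, complementarity constraints ($q_i\le0$, $q_j\le0$, $q_iq_j=0$), switching constraints ($q_iq_j=0$), or bounds on the number of nonzero components. Condition (H2) allows any $\Theta$ and implies CSC.

**Theorem 3.1.** *Let $\bar x$ be stationary and let CSC hold.*

*(i) There are $\beta,\gamma_0>0$ such that each $x\in\Gamma\cap\mathbb B_{\gamma_0}(\bar x)$ admits $x'\in F$ with*
$$
\|x'-\bar x\|\le3\|x-\bar x\|,\qquad\varphi(x)\ge\varphi(x')+\beta\|x-x'\|. \tag{3.1}
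$$

*(ii) For every $w\in K$ we have $d(\bar x+tw;\Gamma)=o(t)$ as $t\downarrow0$.*

*(iii) If $K$ is convex, then $\bar J=J^\nu$ for some $\nu$. Moreover $\Lambda\ne\emptyset$, $L=K-K$ and $K=T\cap L$.*

*(iv) If $K$ is convex and (H1) or (H2) holds, then $F$ has an MFCQ description in which $B$ is a basis of $\bar J$. In particular, $F$ is weakly convex at $\bar x$.*

*Proof.* Fix $\nu$ and a basis $B\subset Q$ of $J^\nu$. Put $F^\nu:=\Gamma^\nu\cap Z_{J^\nu}\subset F$. By Lemma 2.1, near $\bar x$,
$$
F^\nu=\{x\mid q_i(x)=0\ (i\in B),\ \ s_iq_i(x)\le0\ (i\in I^\nu\setminus J^\nu)\}. \tag{3.2}
$$
This is an MFCQ description with $e=e^\nu$.

(i) For $x\in\Gamma^\nu$ near $\bar x$ choose $x'\in F^\nu$ with $\|x-x'\|\le2d(x;F^\nu)\le2\|x-\bar x\|$. Theorem 2.1 and Lemma 3.1(ii) give constants $c,c'>0$ with
$$
\|x-x'\|\le c\sum_{i\in I^\nu\cap J^\nu}|q_i(x)|\le-c'\langle\lambda^\nu,q(x)\rangle .
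$$
Since $\langle\lambda^\nu,q(x')\rangle=0$, estimate (2.3) yields
$$
\varphi(x)-\varphi(x')=\mathcal L(x,\lambda^\nu)-\mathcal L(x',\lambda^\nu)-\langle\lambda^\nu,q(x)\rangle\ge\Big(\frac1{c'}-o(1)\Big)\|x-x'\|.
$$
There are finitely many branches, so (i) follows.

(ii) If $w\in K^\nu$, the residual of the system (3.2) at $\bar x+tw$ is $o(t)$. Apply Theorem 2.1.

(iii) Since $K$ is convex, there is $e\in K$ with $\langle a_i,e\rangle\ne0$ for all $i\notin\bar J$. Choose $\nu$ with $e\in K^\nu$. Then $J^\nu=\bar J$ and $\lambda^\nu\in\Lambda$. By Lemma 3.1(iii), $K$ has nonempty interior in $L$. Hence $L=K-K$, the functional $\nabla\varphi(\bar x)$ vanishes on $L$, and $K=T\cap L$.

(iv) Keep $e$ and $\nu$ from (iii). Under (H1), the inclusion $E^\nu\subset\bar J$ gives $F=F^\nu$, so (3.2) is the required description.

Assume (H2). Let $P$ consist of those $i\notin\bar J$ for which there is a sign $s_i$ with $s_i\langle a_i,\cdot\rangle\le0$ on $K$. We claim that
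$$
K=\{w\in L\mid s_i\langle a_i,w\rangle\le0,\ i\in P\}. \tag{3.3}
$$
We may work in the finite-dimensional space $L/\ker A$. There $K$ is a convex finite union of polyhedral cones, hence polyhedral. It has nonempty interior, so it is the intersection of the half-spaces determined by its facets. Membership in $K=T\cap L$ depends only on $\operatorname{sgn}Aw$. Thus the boundary of $K$ is covered by the hyperplanes $L\cap\ker a_i$, $i\notin\bar J$. Each facet therefore spans one of these hyperplanes, and the corresponding index belongs to $P$. This proves (3.3).

For $x\in Z_{\bar J}$ near $\bar x$ take $w$ from Lemma 3.2. Then
$$
x\in\Gamma\iff w\in T\cap L=K\iff s_iq_i(x)\le0\ \text{ for all }i\in P.
$$
Also $Z_{\bar J}=Z_B$ near $\bar x$ for a basis $B$ of $\bar J$, and $s_i\langle a_i,e\rangle<0$ for $i\in P$. So $F$ has an MFCQ description.

In both cases, (2.4) bounds the residual of this description at $x_t$ by a constant times $t(1-t)\|x-y\|^2$, for $x,y\in F$ near $\bar x$. Theorem 2.1 then gives (2.2). ∎

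## 4 Second-order Characterizations of Tilt Stability under CSC

For $\lambda\in\Lambda$ define
$$
\sigma(\lambda):=\liminf_{\substack{x,y\to\bar x\\ x,y\in F,\ x\ne y}}\frac{\mathcal L(y,\lambda)-\mathcal L(x,\lambda)-\langle\nabla_x\mathcal L(x,\lambda),y-x\rangle}{\frac12\|y-x\|^2}. \tag{4.1}
$$
We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$. The first lemma computes this number.

**Lemma 4.1.** *Let $\bar x$ be stationary, let CSC hold, and let $K$ be convex. Let $\psi$ be a parametrization (2.5) of $Z_{\bar J}$ over $L$, and put $g:=\varphi\circ\psi$ and $D:=\psi^{-1}(F)$.*

*(i) The number $\sigma:=\sigma(\lambda)$ does not depend on $\lambda\in\Lambda$.*

*(ii) If $\lambda\in\Lambda$ and $\mathcal L(\cdot,\lambda)$ is $C^2$ near $\bar x$, then*
$$
\sigma=\inf\{\langle\nabla_x^2\mathcal L(\bar x,\lambda)w,w\rangle\mid w\in L,\ \|w\|=1\}. \tag{4.2}
$$

*(iii) Let $X=\mathbb R^n$, let $\varphi$ be $C^{1,1}$, and let (H1) or (H2) hold. Denote by $\mathcal H$ the set of limits of $\nabla^2g(u_k)$, where $u_k\to0$ are interior points of $D$ in $L$ at which $\nabla g$ is differentiable. Then*
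$$
\sigma=\inf\{\langle Hw,w\rangle\mid H\in\mathcal H,\ w\in L,\ \|w\|=1\}. \tag{4.3}
$$

*Proof.* The parametrization exists by Theorem 3.1(iii) and Lemma 2.1. If $L=\{0\}$, all the quantities equal $\infty$. Assume $L\ne\{0\}$.

(i) We have $g=\mathcal L(\cdot,\lambda)\circ\psi$. For $x=\psi(u)$ and $y=\psi(u')$ with $u,u'\to0$,
$$
y-x=\nabla\psi(u)(u'-u)+O(\|u'-u\|^2)=u'-u+o(\|u'-u\|).
$$
Since $\nabla_x\mathcal L(x,\lambda)\to0$, it follows that
$$
\sigma(\lambda)=\liminf_{\substack{u,u'\to0\\ u,u'\in D,\ u\ne u'}}\frac{g(u')-g(u)-\langle\nabla g(u),u'-u\rangle}{\frac12\|u'-u\|^2}. \tag{4.4}
$$
The right-hand side does not involve $\lambda$.

(ii) The quotient in (4.1) equals $\langle\nabla_x^2\mathcal L(\bar x,\lambda)w,w\rangle+o(1)$, where $w=(u'-u)/\|u'-u\|\in L$. Take $e$ from the proof of Theorem 3.1(iii). For each small $t>0$ we have $\operatorname{sgn}q(\psi(u))=\operatorname{sgn}Ae$ for all $u$ near $te$. Hence $te\in\operatorname{int}D$. Every unit vector of $L$ therefore occurs as $w$ with $u,u'$ arbitrarily close to $0$, and (4.2) follows.

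(iii) By Rademacher's theorem $\mathcal H$ is nonempty and bounded. Let $\theta$ be the right-hand side of (4.3). Taylor expansion at the points $u_k$, together with (4.4), gives $\sigma\le\theta$.

Conversely, let $\mu<\theta$. Then $\langle\nabla^2g(u)w,w\rangle\ge\mu\|w\|^2$ for all $w\in L$ and almost all $u\in\operatorname{int}D$ near $0$. By Theorem 3.1(iv), $D$ is given near $0$ by the inequalities $p_i:=s_iq_i\circ\psi\le0$, $i\in P$. For some $e\in L$ and $\alpha>0$ we have $\langle\nabla p_i,e\rangle\le-\alpha$ near $0$.

Take $u,u'\in D$ near $0$ and put $\delta:=\|u'-u\|$. By (2.4), for a large constant $C$ independent of $u,u'$, the curve
$$
u(t):=(1-t)u+tu'+C\,t(1-t)\delta^2e,\qquad 0\le t\le1,
$$
lies in $D$. For small $r>0$ and all $\xi\in L$ close enough to $re$, the shifted curve $u(\cdot)+\xi$ lies in $\operatorname{int}D$. By Fubini's theorem, for almost all such $\xi$, the $C^{1,1}$ function $\chi(t):=g(u(t)+\xi)$ satisfies
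$$
\chi''(t)\ge\mu\|\dot u(t)\|^2-2C\delta^2\|e\|\,\|\nabla g(u(t)+\xi)\|\quad\text{for almost all }t.
$$
Insert this in $\chi(1)-\chi(0)-\chi'(0)=\int_0^1(1-t)\chi''(t)\,dt$ and let $\xi\to0$. Since $\dot u(t)=u'-u+O(\delta^2)$ and $\nabla g(0)=0$, the quotient in (4.4) is at least $\mu-o(1)$. Hence $\sigma\ge\mu$. ∎

The next lemma does not use the structure of $\Gamma$. Part (i) is the known uniform growth property [4,7,17], whose short proof we include. Part (ii) is what allows us to work without prox-regularity.

**Lemma 4.2.** *Suppose that $M:=M_\gamma$ is single-valued and $\kappa$-Lipschitz on $\mathbb B_{2\rho}(0)$, with $M(0)=\bar x$.*

*(i) If $\|v\|\le\rho$, $x=M(v)$, $y\in\Gamma\cap\mathbb B_\gamma(\bar x)$ and $\|y-x\|\le\kappa\rho$, then*
$$
\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle+\frac1{2\kappa}\|y-x\|^2 .
$$

*(ii) For every $z\in X$ and $\varepsilon\in(0,\rho]$ there is $v$ with $\|v\|\le\varepsilon$ such that $z':=M(v)$ satisfies*
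$$
\langle v,z-z'\rangle=\varepsilon\|z-z'\|,\qquad\|z-z'\|\le\|z-\bar x\|. \tag{4.5}
$$

*Proof.* The function $\omega(v):=\sup\{\langle v,x\rangle-\varphi(x)\mid x\in\Gamma\cap\mathbb B_\gamma(\bar x)\}$ is weak$^*$ lower semicontinuous. On $\mathbb B_{2\rho}(0)$ we have
$$
\langle v'-v,M(v)\rangle\le\omega(v')-\omega(v)\le\langle v'-v,M(v')\rangle .
$$
So $M$ is the derivative of $\omega$ along segments in this ball. Integration gives
$$
\omega(v')\le\omega(v)+\langle v'-v,M(v)\rangle+\frac\kappa2\|v'-v\|^2 .
$$

(i) Choose $z^*\in X^*$ with $\|z^*\|=\|y-x\|/\kappa$ and $\langle z^*,y-x\rangle=\|y-x\|^2/\kappa$. Then
$$
\langle v+z^*,y\rangle-\varphi(y)\le\omega(v+z^*)\le\langle v+z^*,x\rangle-\varphi(x)+\frac1{2\kappa}\|y-x\|^2,
$$
which rearranges to the assertion.

(ii) The function $\omega-\langle\cdot,z\rangle$ attains its minimum over the weak$^*$ compact ball $\mathbb B_\varepsilon(0)$ at some $v$. Optimality gives $\langle v'-v,z'-z\rangle\ge0$ whenever $\|v'\|\le\varepsilon$. This is the equality in (4.5). Moreover $\langle v,z'-\bar x\rangle\ge\varphi(z')-\varphi(\bar x)\ge0$. Hence $\varepsilon\|z-z'\|\le\langle v,z-\bar x\rangle\le\varepsilon\|z-\bar x\|$. ∎

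We can now prove the main result.

**Theorem 4.1.** *Let $\bar x$ be a stationary point of (2.1) at which CSC holds.*

*(i) If $\bar x$ is a tilt-stable local minimizer, then $K$ is convex. If in addition $\varphi$ is $C^{1,1}$, then $F$ is weakly convex at $\bar x$.*

*(ii) Suppose that $K$ is convex and $F$ is weakly convex at $\bar x$. Then $\bar x$ is a tilt-stable local minimizer if and only if $\sigma>0$, and in that case*
$$
\operatorname{tilt}(\varphi,q,\bar x)=1/\sigma. \tag{4.6}
$$

*(iii) Under (H1) or (H2),*
$$
\bar x\text{ is a tilt-stable local minimizer}\iff K\text{ is convex and }\sigma>0 .
$$
*For arbitrary $\Theta$ and $\varphi$ of class $C^{1,1}$, the point $\bar x$ is a tilt-stable local minimizer if and only if $K$ is convex, $F$ is weakly convex at $\bar x$, and $\sigma>0$. In both cases the exact bound is given by (4.6).*

*Proof.* Assertion (iii) follows from (i), (ii) and Theorem 3.1(iv). To prove (i) and (ii), assume $\bar x=0$ and $\varphi(0)=0$.

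(i) Let $\kappa$ be a modulus of tilt stability, and take $\gamma,\rho,M$ as in Lemma 4.2. Let $w^1,w^2\in K$. By Theorem 3.1(ii) there are points $x^j(t)=tw^j+o(t)$ in $\Gamma$, and $\varphi(x^j(t))=o(t)$. Apply Lemma 4.2(ii), with $\varepsilon=\rho$, to their midpoint $z$. Since $z'=M(v)$ minimizes $\varphi-v$ and $\varphi(z')\ge0$,
$$
\rho\|z-z'\|=\frac12\sum_{j=1}^2\langle v,x^j(t)-z'\rangle\le\frac12\sum_{j=1}^2\big(\varphi(x^j(t))-\varphi(z')\big)\le o(t).
$$
Thus $z'=tw+o(t)$ with $w:=(w^1+w^2)/2$. As $\Theta$ is a closed cone, $Aw=\lim_{t\downarrow0}q(z')/t\in\Theta$. Hence $w\in K$, and the cone $K$ is convex.

Fix $\lambda\in\Lambda$ and write $\mathcal L:=\mathcal L(\cdot,\lambda)$. Fix $0<\varepsilon<\min\{\rho,\beta\}$, with $\beta$ from (3.1). Near $0$ the function $\mathcal L$ is $(\varepsilon/2)$-Lipschitz. By (3.1),
$$
M(v)\in F\quad\text{whenever }\|v\|\le\varepsilon\text{ and }\|M(v)\|\le\min\{\gamma_0,\gamma/3\}. \tag{4.7}
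$$
Indeed, otherwise the point $x'$ associated with $x=M(v)$ would lie in $\mathbb B_\gamma(0)$ and give a smaller value of $\varphi-v$.

Now let $\varphi$ be $C^{1,1}$, and take $x,y\in F$ near $0$ and $t\in[0,1]$. Apply Lemma 4.2(ii) to $z=x_t$. Then $\|z'\|\le2\|x_t\|$, so $z'\in F$ by (4.7). Using minimality of $z'$, the equality $\varphi=\mathcal L$ on $F$, and (2.4), we get
$$
\begin{aligned}
\varepsilon\|x_t-z'\|&\le(1-t)\mathcal L(x)+t\mathcal L(y)-\mathcal L(z')\\
&\le C\,t(1-t)\|x-y\|^2+\frac\varepsilon2\|x_t-z'\|.
\end{aligned}
$$
So (2.2) holds with $z_t=z'$ and $b=2C/\varepsilon$.

(ii) Again fix $\lambda\in\Lambda$ and write $\mathcal L:=\mathcal L(\cdot,\lambda)$. For $x,y\in F$ near $0$, put $\delta:=\|x-y\|$ and take $z_t$ from (2.2). We may assume $b\delta<1$. Then $\|x-z_t\|\ge t\delta(1-b\delta)$ and $\|y-z_t\|\ge(1-t)\delta(1-b\delta)$, so
$$
(1-t)\|x-z_t\|^2+t\|y-z_t\|^2\ge t(1-t)\delta^2(1-b\delta)^2. \tag{4.8}
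$$

*Necessity.* Let $0$ be tilt-stable with modulus $\kappa$, and let $\varepsilon$ be as in the proof of (i). Apply Lemma 4.2(ii) to a point $z\in F$ near $0$. By (4.7), $z'\in F$, and therefore
$$
\varepsilon\|z-z'\|=\langle v,z-z'\rangle\le\varphi(z)-\varphi(z')=\mathcal L(z)-\mathcal L(z')\le\frac\varepsilon2\|z-z'\|.
$$
Hence every $z\in F$ near $0$ equals $M(v)$ for some $v$ with $\|v\|\le\varepsilon$.

We may thus apply Lemma 4.2(i) at the base point $z_t$, once with $x$ and once with $y$. Combining the two inequalities with (2.2) and (4.8) gives
$$
(1-t)\mathcal L(x)+t\mathcal L(y)\ge\mathcal L(z_t)+t(1-t)\delta^2\Big(\frac{(1-b\delta)^2}{2\kappa}-\varepsilon b\Big).
$$
Also $\mathcal L(z_t)\ge\mathcal L(x_t)-\varepsilon b\,t(1-t)\delta^2$. Subtract $\mathcal L(x)$, divide by $t$, and let $t\downarrow0$ to obtain
$$
\mathcal L(y)-\mathcal L(x)-\langle\nabla\mathcal L(x),y-x\rangle\ge\delta^2\Big(\frac{(1-b\delta)^2}{2\kappa}-2\varepsilon b\Big).
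$$
So $\sigma\ge1/\kappa-4\varepsilon b$. Here $b$ is fixed and $\varepsilon$ is arbitrarily small. Therefore
$$
\sigma\ge1/\kappa. \tag{4.9}
$$

*Sufficiency.* Let $0<\mu<\mu_1<\sigma$ and put $\varphi_v:=\varphi-\langle v,\cdot\rangle$. Using (4.1) at the base point $z_t$, and then (4.8), we get for $x,y\in F$ near $0$
$$
(1-t)\varphi_v(x)+t\varphi_v(y)\ge\varphi_v(z_t)+\langle\nabla\mathcal L(z_t)-v,x_t-z_t\rangle+\frac{\mu_1}2t(1-t)\delta^2(1-b\delta)^2 .
$$
By (2.2) and $\nabla\mathcal L(0)=0$, there is $\gamma\in(0,\gamma_0]$ such that
$$
(1-t)\varphi_v(x)+t\varphi_v(y)\ge\varphi_v(z_t)+\frac\mu2t(1-t)\|x-y\|^2 \tag{4.10}
$$
for all $x,y\in F\cap\mathbb B_{3\gamma}(0)$, $t\in[0,1]$ and $\|v\|\le\gamma$.

By (4.1) at the base point $0$, we may also assume that $\varphi(y)\ge\frac\mu2\|y\|^2$ on $F\cap\mathbb B_{3\gamma}(0)$. Together with (3.1), this gives $c_0>0$ such that
$$
\varphi(x)\ge\frac\mu2\|x'\|^2+\beta\|x-x'\|\ge c_0\|x\|^2\quad\text{for }x\in\Gamma\cap\mathbb B_\gamma(0).
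$$
Thus $M_\gamma(0)=0$, and the infimum $m(v)$ of $\varphi_v$ over $\Gamma\cap\mathbb B_\gamma(0)$ is finite. The set
$$
S_v:=\{x\in\Gamma\cap\mathbb B_\gamma(0)\mid\varphi_v(x)\le0\}
$$
contains $0$ and lies in $\mathbb B_{\|v\|/c_0}(0)$.

Choose $0<\eta<\min\{\beta,\gamma\}$ so small that all points $x'$ and $z_t$ associated with points of $\mathbb B_{\eta/c_0}(0)$ lie in $\mathbb B_\gamma(0)$. Let $\|v\|\le\eta$. For $x\in S_v$, (3.1) gives
$$
\varphi_v(x')\le\varphi_v(x)-(\beta-\eta)\|x-x'\|.
$$
Hence $S_v\cap F$ contains a minimizing sequence and all minimizers. For $x,y\in S_v\cap F$, inequality (4.10) with $t=1/2$ yields
$$
\frac\mu4\|x-y\|^2\le\varphi_v(x)+\varphi_v(y)-2m(v).
$$
So the minimizing sequence is Cauchy, and its limit is the unique minimizer.

Finally, let $x=M_\gamma(v)$ and $y=M_\gamma(v')$ with $\|v\|,\|v'\|\le\eta$. In (4.10) use $\varphi_v(z_t)\ge\varphi_v(x)$, divide by $t$, and let $t\downarrow0$. This gives $\varphi_v(y)\ge\varphi_v(x)+\frac\mu2\|x-y\|^2$. Adding the same inequality with the roles exchanged, we get
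$$
\mu\|x-y\|^2\le\langle v-v',x-y\rangle .
$$
So $0$ is tilt-stable with modulus $1/\mu$. Letting $\mu\uparrow\sigma$ and using (4.9) proves (4.6). ∎

**Corollary 4.1.** *Let $\bar x$ be a stationary point of an NLP in a Banach space. Let $I^+$ be the set of inequality indices at which some Lagrange multiplier is positive, and suppose that the single set $E\cup I^+$ is subregular. Then $\bar x$ is a tilt-stable local minimizer if and only if $\sigma>0$, and the exact bound is $1/\sigma$. If the data are $C^2$, then for every Lagrange multiplier $\lambda$,*
$$
\sigma=\inf\big\{\langle\nabla_x^2\mathcal L(\bar x,\lambda)w,w\rangle\ \big|\ \|w\|=1,\ \langle\nabla q_i(\bar x),w\rangle=0\ \ (i\in E\cup I^+)\big\}.
$$

*Proof.* Here $m=1$, so (H1) holds and $K$ is convex. By Lemma 3.1(ii), $\bar J=E\cup I^+$ and all Lagrange multipliers lie in $\Lambda$. Apply Theorem 4.1 and (4.2). ∎

**Remark 4.1.** By Lemma 2.1, all assertions of [6, Theorem 4.1] follow from the special case of Corollary 4.1 in which $X=\mathbb R^n$, the data are $C^2$, and RCRCQ holds. For $C^{1,1}$ data in $\mathbb R^n$, formula (4.3) replaces the Hessian test.

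**Remark 4.2.** For an NLP with additional complementarity or switching pairs, $K$ is convex if and only if every pair has an index in $\bar J$. Necessity follows from the existence of $e$ in the proof of Theorem 3.1(iii). Conversely, the condition provides a branch with $E^\nu\subset\bar J$, and then $K=K^\nu$.

For complementarity pairs with all the $a_i$ linearly independent, the multiplier at a stationary point is unique and is nonnegative on the pairs. The condition then says that no biactive pair has two zero multipliers. This degeneracy also plays a role in strong stability; compare [12].

LICQ, CRCQ and RCRCQ persist when some active inequalities are turned into equalities and the others are dropped. The next theorem identifies the weakest constraint qualification with this property under which the characterization is valid.

**Theorem 4.2.** *Let $X$ be the Euclidean space $\mathbb R^n$, and fix $q$ and $E\subset\{1,\dots,\ell\}$. The following are equivalent.*

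*(a) Every $J\supset E$ is subregular.*

*(b) For every finite union of boxes $\Theta\subset\{y\mid y_i=0,\ i\in E\}$ and every $C^1$ objective, $\bar x$ is a tilt-stable local minimizer if and only if it is stationary, $K$ is convex, and $\sigma(\lambda)>0$ for some $\lambda\in\Lambda$.*

*(c) The equivalence in (b) holds for the sets $\Theta=\{y\mid y_i=0,\ i\in J\}$, $J\supset E$, and the objectives $\frac12\|x-\bar x\|^2-\langle v,x\rangle$, $v\in\mathbb R^n$.*

*Proof.* Assume (a). Given $w\in T$, put $J:=\{i\mid\langle a_i,w\rangle=0\}\supset E$. Subregularity gives points $\bar x+tw+o(t)$ in $Z_J$. For small $t>0$ the sign vector of $q$ at these points is $\operatorname{sgn}Aw$, so they are feasible. Hence $\bar x$ is stationary whenever it is a local minimizer. Since $E\subset\bar J$, condition (H2) holds, and Theorem 4.1 gives (b). Clearly (b) implies (c).

Assume (c), and suppose that some $J\supset E$ is not subregular. Take $\Gamma=Z_J$ and $\varphi=\frac12\|\cdot-\bar x\|^2$. Then $\bar x$ is stationary, $K=L_J$, $0\in\Lambda$ and $\sigma(0)\ge1$. So $\bar x$ is tilt-stable. Take $M$ and $\rho$ as in Lemma 4.2.

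Let $B$ be a basis of $J$. By Lemma 2.1 there are $z_k\in Z_B\setminus Z_J$ with $z_k\to\bar x$. Lemma 4.2(ii) with $\varepsilon=\rho$ gives $z_k'=M(v_k)\in Z_J$ such that
$$
z_k'\to\bar x,\qquad v_k=\rho\,\frac{z_k-z_k'}{\|z_k-z_k'\|}.
$$
Along a subsequence, $v_k\to v$ with $\|v\|=\rho$. Both $z_k$ and $z_k'$ lie in $Z_B$, so $v\in L_B=L_J$. By continuity $M(v)=\bar x$, and $M$ is single-valued and Lipschitz near $v$. Thus $\bar x$ is a tilt-stable local minimizer of $\varphi-\langle v,\cdot\rangle$ on $Z_J$. It is not stationary for this objective, since $0\ne v\in L_J=T$. This contradicts (c). ∎

The first example shows that Corollary 4.1 applies without any constraint qualification and without prox-regularity.

**Example 4.1.** Let $\chi:\mathbb R\to\mathbb R_+$ be $C^2$ with $\chi(0)=0$. In $\mathbb R^3$, minimize $\varphi(x)=x_2+x_3^2$ subject to
$$
q_1=x_1+\chi(x_2)\le0,\qquad q_2=-x_1(1+x_3)\le0,\qquad q_3=-x_2\le0 .
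$$
The multipliers at $\bar x=0$ are $(t,t,1)$, $t\ge0$, so $I^+=\{1,2,3\}$. The three gradients have rank $2$ at the origin and rank $3$ where $x_1\ne0$. Thus RCRCQ fails, and so does constant rank for $I^+$ alone.

However, $\{1,3\}$ is a basis of $I^+$, and both $Z_{\{1,3\}}$ and $Z_{I^+}$ equal the $x_3$-axis. So CSC holds. By Corollary 4.1, the origin is tilt-stable with exact bound $1/2$.

Near the origin, $\Gamma=\{x\mid x_1=0,\ x_2\ge0,\ \chi(x_2)=0\}$, while $T$ is the half-plane $\{w_1=0,\ w_2\ge0\}$. For $\chi(t)=t^2$ the set $\Gamma$ is a line. The Guignard constraint qualification, which requires the tangent and linearized cones to have the same polar, then fails, and so does MSCQ.

For $\chi(t)=t^6\sin^2(1/t)$, the points $x^k=(0,1/(k\pi),0)$ are local minimizers. Prox-regularity of $\varphi$ plus the indicator of $\Gamma$ at $0$ for $0$ would give $0\ge\varphi(x^k)-\frac r2\|x^k\|^2$ for some $r$ and all large $k$, which is false. So the abstract criteria of [5,20] do not apply either.

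**Example 4.2.** For $\alpha\ge0$, minimize the $C^{1,1}$ function $\alpha x_1+x_1^2+x_2|x_2|$ subject to $x_1\ge0$, $x_2\ge0$, $x_1x_2=0$. Take $q=(-x_1,-x_2)$. The origin is stationary, and CSC and (H1) hold.

If $\alpha>0$, then $K=\{0\}\times\mathbb R_+$, $g(u)=u|u|$, $D=\mathbb R_+$ and $\mathcal H=\{2\}$. The origin is tilt-stable with exact bound $1/2$, although $-2$ is also a limit of second derivatives of $g$. If $\alpha=0$, then $K=\Gamma$ is not convex. The origin is then not tilt-stable, although it is tilt-stable on each branch.

The last example shows that two of our hypotheses cannot be dropped.

**Example 4.3.** Let $\varphi=\frac12\|\cdot\|^2$ with the Euclidean norm, and let $\bar x=0$.

(a) In $\mathbb R^3$ take $q=(x_3,\ x_3-x_1x_2)$ and $\Gamma=\{q_1\le0\}\cup\{q_2\le0\}$. Then $J^1=J^2=\emptyset$, so CSC holds. Also $K$ is a half-space and $\sigma=1$. If the origin were tilt-stable, then $p=(t,0,0)$ would be a tilt-stable local minimizer of $\varphi-\langle p,\cdot\rangle$ for small $t\ne0$. CSC holds at $p$ for the same reason, but the critical cone there is the nonconvex set $\{w_3\le0\}\cup\{w_3\le tw_2\}$. This contradicts Theorem 4.1(i). So weak convexity cannot be omitted when (H1) and (H2) both fail.

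(b) In $\mathbb R^2$ take the single constraint $-x_2-|x_1|^{1+\alpha}\le0$, where $0<\alpha<1$. LICQ holds, $K$ is convex, and $\sigma(0)=1$. For small $t>0$, a unique nearest feasible point to $(0,-t)$ would be the origin, by symmetry. But $(r,-r^{1+\alpha})$ is closer for small $r>0$. So the origin is not tilt-stable, and Lipschitz continuity of $\nabla q$ cannot be replaced by Hölder continuity.

## 5 Concluding Remarks

The characterization and exact bound of [6] remain valid when RCRCQ is replaced by metric subregularity of one system of equations. They extend to Banach spaces and to data without second derivatives. They also extend to disjunctive programs, where convexity of the critical cone becomes part of the criterion.

Theorem 4.2 is sharp among constraint qualifications inherited by subsystems. It does not say that CSC is necessary for an individual inequality system, and our results do not contain those of [10] under nondegeneracy or 2-regularity. Two questions remain.

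1. Which parametric form of CSC gives a characterization of full stability for disjunctive programs?
2. Does the reduction to the critical set extend to finite unions of nonpolyhedral cones?
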